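# A comparison principle for the strong convergence of resolvent methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the composition of two resolvents in a Hilbert space has a fixed point. We show that its iterates converge strongly from every starting point if and only if the same is true of the relaxed, the barycentric, or the proximal point method for the same inclusion. For finitely many operators with a common zero, this property is independent of the order of the resolvents and of their common step size. For two such operators, the ratio of the step sizes is also irrelevant when one operator is angle-bounded. Without that assumption, the property can fail exactly on a prescribed countable set of ratios. For a convex function with minimum value zero, the property depends on the function only up to constant factors. Applications include the computation of cycles and a short proof of Hundal's theorem on alternating projections.

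**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 47J26, 90C25.

**Keywords:** Alternating projections, angle-bounded operator, asymptotic equivalence, monotone operator, proximity operator, resolvent, strong convergence.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $A,B\colon\mathcal H\to2^{\mathcal H}$ be maximal monotone, and let $\gamma>0$. Write $J_A=(\mathrm{Id}+A)^{-1}$ and ${}^\gamma\! A=(\mathrm{Id}-J_{\gamma A})/\gamma$. Bauschke, Combettes, and Reich [3] studied the problem

$$\text{find } x\in\mathcal H\ \text{ such that }\ 0\in Ax+{}^\gamma\! Bx \tag{1}$$

together with the alternating resolvent method

$$x_0\in\mathcal H\quad\text{and}\quad(\forall n\in\mathbb N)\quad x_{n+1}=J_{\gamma A}J_{\gamma B}x_n. \tag{2}$$

When (1) is solvable, (2) converges weakly to a solution. The convergence is strong for odd operators, but it can fail to be strong even for projectors [11].

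Several other iterations occur in [3]: relaxed compositions with the same fixed points [3, Fact 2.3], barycentric projections [3, Remark 4.8], and a parallel method for finding cycles [3, section 3.3]. Each of them can fail to converge strongly on suitable data. We ask whether they fail *on the same data*. In other words, can strong convergence be recovered by changing the method or its parameters?

Let us say that $T\colon\mathcal H\to\mathcal H$ *has property* (S) if $(T^nx)_{n\in\mathbb N}$ converges strongly for every $x\in\mathcal H$. We obtain the following answers.

- If (1) is solvable, the alternating, relaxed, barycentric, and proximal point methods for (1) either all have (S) or all lack it (Theorem 3.8). If a cycle exists, the same holds for the periodic and the parallel method (Theorem 3.9).
- If $A$ and $B$ have a common zero, property (S) for $J_{\alpha A}J_{\beta B}$ depends only on $\alpha/\beta$. It is independent of $\alpha/\beta$ as well if $A$ or $B$ is angle-bounded, for instance a subdifferential (Corollary 3.6).
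- Without angle-boundedness, the set of ratios at which (S) fails can be any nonempty countable set (Theorem 5.1).
- If two lower semicontinuous convex functions with minimum value zero are each bounded by a multiple of the other, their proximity operators both have (S) or both lack it (Corollary 4.3).

In particular, for two intersecting closed convex sets, $P_CP_D$ has (S) if and only if $(P_C+P_D)/2$ has (S). The earlier equivalence theorems known to us compare an evolution equation with its own discretizations, and require square-summable steps or a single subdifferential (see Remark 3.7). Here the steps do not tend to zero, and the methods being compared may follow different vector fields.

Section 2 collects background material. Section 3 proves the comparison principle and applies it to (1) and to cycles. Section 4 gives a criterion for (S) in the case of proximity operators and deduces Hundal's theorem from it. Section 5 contains the example in which the ratio of the step sizes matters.

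## 2 Auxiliary results

An operator $A\colon\mathcal H\to\mathcal H$ is $\gamma$-cocoercive if $\langle Ax-Ay\mid x-y\rangle\ge\gamma\|Ax-Ay\|^2$ for all $x$ and $y$. It is firmly nonexpansive if this holds with $\gamma=1$.

**Fact 2.1** *Let $A\colon\mathcal H\to2^{\mathcal H}$ be maximal monotone and let $\gamma,\gamma'>0$.*

- (i) *The firmly nonexpansive operators on $\mathcal H$ are the resolvents of maximal monotone operators. The $\gamma$-cocoercive operators are those of the form ${}^\gamma C$ with $C$ maximal monotone.*
- (ii) *${}^\gamma\! A$ and $A$ have the same zeros, ${}^{\gamma'}({}^\gamma\! A)={}^{\gamma+\gamma'}\!A$, and $a={}^\gamma\! Ax$ if and only if $a\in A(x-\gamma a)$.*
- (iii) *If $a_n\in Ay_n$, $y_n\rightharpoonup y$, and $a_n\to a$, then $a\in Ay$.*
- (iv) *If $C\colon\mathcal H\to\mathcal H$ is monotone and Lipschitz, then $A+C$ is maximal monotone.*

*Proof.* See [2, Chapters 20, 23, and 25]. $\square$

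**Fact 2.2** [18] *Let $\emptyset\neq Z\subset\mathcal H$. If $(\|x_n-z\|)_{n\in\mathbb N}$ converges for every $z\in Z$, and every weak sequential cluster point of $(x_n)_{n\in\mathbb N}$ lies in $Z$, then $(x_n)_{n\in\mathbb N}$ converges weakly to a point in $Z$.*

**Fact 2.3** [1, Corollary 2.1] *Every odd firmly nonexpansive operator on $\mathcal H$ has* (S).

Following [7], a monotone operator $A$ is *$\sigma$-angle-bounded*, where $\sigma\ge0$, if

$$\langle v-w\mid x-y\rangle\le\sigma\langle u-w\mid x-z\rangle\quad\text{for all }(x,u),(y,v),(z,w)\in\operatorname{gr}A. \tag{3}$$

It is *angle-bounded* if (3) holds for some $\sigma$. Positive multiples of $A$ satisfy (3) with the same $\sigma$. For $\sigma=1$, condition (3) is 3-cyclic monotonicity, so subdifferentials are angle-bounded.

The next observation reduces inconsistent problems to consistent ones.

**Lemma 2.4** *Let $A$ be maximal monotone, let $u\in A\bar x$, and set $\widehat A=A(\bar x+\cdot)-u$. Then $\widehat A$ is maximal monotone, $0\in\widehat A0$, and, for all $\lambda>0$ and $x\in\mathcal H$,*

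$$J_{\lambda A}(\bar x+\lambda u+x)=\bar x+J_{\lambda\widehat A}\,x\quad\text{and}\quad{}^\lambda\! A(\bar x+\lambda u+x)=u+{}^\lambda\!\widehat Ax. \tag{4}$$

*Proof.* The graph of $\widehat A$ is a translate of that of $A$. Moreover, $x-y\in\lambda\widehat Ay$ if and only if $(\bar x+\lambda u+x)-(\bar x+y)\in\lambda A(\bar x+y)$. $\square$

We denote by $\Gamma_0(\mathcal H)$ the class of proper lower semicontinuous convex functions on $\mathcal H$. For $f\in\Gamma_0(\mathcal H)$, the proximity operator is $\operatorname{prox}_f=J_{\partial f}$, and the Moreau envelope ${}^\gamma\! f$ has gradient ${}^\gamma(\partial f)$. The subgradient inequality gives

$$(\forall x,z\in\mathcal H)\quad\|\operatorname{prox}_fx-z\|^2\le\|x-z\|^2+2f(z)-2f(\operatorname{prox}_fx). \tag{5}$$

In particular, $f(\operatorname{prox}_fx)\le f(x)$. The indicator function, normal cone operator, projector, and distance function of a nonempty closed convex set $C$ are $\iota_C$, $N_C$, $P_C$, and $d_C$.

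## 3 The comparison of resolvent methods

In sections 3.1 and 3.2, $A_1,\dots,A_m$ are maximal monotone operators on $\mathcal H$ and

$$Z=\bigcap_{i=1}^mA_i^{-1}(0)\ne\emptyset.$$

### 3.1 Dissipative sequences

The methods we compare share two features. Each step uses every operator for the same length of time, and each step dissipates an amount comparable to the sum of the squared residuals.

**Definition 3.1** *Let $\kappa\in\,]0,1]$. A sequence $(x_n)_{n\in\mathbb N}$ is* dissipative *for $(A_i)$, with constant $\kappa$, if there are numbers $\tau_n\in[\kappa,1/\kappa]$, numbers $p_n\ge0$ with $p_n\to0$, and points $(y_{i,n},a_{i,n})\in\operatorname{gr}A_i$ such that, for every $n$,*

$$x_n-x_{n+1}=\tau_n\sum_ia_{i,n}\qquad\text{and}\qquad\delta_n\ge\kappa\tau_n\varepsilon_n+p_{n+1}-p_n, \tag{6}$$

*where*

$$\delta_n=\tau_n\sum_i\langle a_{i,n}\mid x_n+x_{n+1}-2y_{i,n}\rangle,\qquad\varepsilon_n=\sum_i\big(\|a_{i,n}\|^2+\|y_{i,n}-x_n\|^2\big). \tag{7}$$

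*A* dissipative method *for $(A_i)$ assigns to each $x\in\mathcal H$ a dissipative sequence with $x_0=x$, $p_0=0$, and $\kappa$ independent of $x$. The method has* (S) *if all of these sequences converge strongly.*

The numbers $p_n$ are needed only in section 3.3.2. Expanding $\langle x_n-x_{n+1}\mid x_n+x_{n+1}-2z\rangle$ shows that

$$(\forall z\in\mathcal H)\quad\|x_{n+1}-z\|^2=\|x_n-z\|^2-\delta_n-2\tau_n\sum_i\langle a_{i,n}\mid y_{i,n}-z\rangle. \tag{8}$$

**Proposition 3.2** *Let $(x_n)_{n\in\mathbb N}$ be dissipative for $(A_i)$ and let $z\in Z$. Then $\langle a_{i,n}\mid y_{i,n}-z\rangle\ge0$ for all $i$ and $n$, and, for every $k$,*

$$\sum_{n<k}\tau_n\Big(\kappa\varepsilon_n+2\sum_i\langle a_{i,n}\mid y_{i,n}-z\rangle\Big)\le\|x_0-z\|^2+p_0-\|x_k-z\|^2. \tag{9}$$

*Moreover, $(\|x_n-z\|)_{n\in\mathbb N}$ converges, $x_{n+1}-x_n\to0$, and $(x_n)_{n\in\mathbb N}$ converges weakly to a point in $Z$.*

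*Proof.* The first claim is monotonicity, and (9) follows by summing (8) and using (6). The same two formulas show that $\|x_n-z\|^2+p_n$ decreases. Since $p_n\to0$, the sequence $(\|x_n-z\|)_{n\in\mathbb N}$ converges.

By (9), $\varepsilon_n\to0$. Hence $a_{i,n}\to0$, $y_{i,n}-x_n\to0$, and $x_{n+1}-x_n\to0$. Fact 2.1(iii) places every weak sequential cluster point in $Z$, and Fact 2.2 applies. $\square$

**Proposition 3.3** *Let $\tau,\gamma_1,\dots,\gamma_m>0$. Iterating any one of the following operators is a dissipative method for $(A_i)$.*

- (i) *The composition, in any order, of the operators $\mathrm{Id}-\tau\,{}^{\gamma_i}\!A_i$, provided that $\tau<2\gamma_i$ for every $i$. This includes $J_{\tau A_m}\cdots J_{\tau A_1}$.*
- (ii) *$\mathrm{Id}-\tau\sum_i{}^{\gamma_i}\!A_i$, provided that $\tau\sum_i1/\gamma_i<2$. This includes $\frac1m\sum_iJ_{\gamma A_i}$ for every $\gamma>0$.*
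- (iii) *The resolvent of $\tau\sum_i{}^{\gamma_i}\!A_i$. Here $\gamma_1=0$ is also allowed, with ${}^0\!A_1=A_1$.*

*Proof.* We take $\tau_n=\tau$ and $p_n=0$. Consider one step $x\mapsto x^+=x-\tau\sum_ia_i$, where $a_i$ is the value of ${}^{\gamma_i}\!A_i$ used in that step. Fact 2.1(ii) provides the points $y_i$ below, with $a_i\in A_iy_i$.

(i): Number the operators in the order of application. Then $y_i=x-\tau\sum_{j<i}a_j-\gamma_ia_i$, so

$$x+x^+-2y_i=\tau\sum_{j<i}a_j-\tau\sum_{j>i}a_j+(2\gamma_i-\tau)a_i.$$

The mixed terms in (7) cancel, and $\delta=\tau\sum_i(2\gamma_i-\tau)\|a_i\|^2$.

(ii): Here $y_i=x-\gamma_ia_i$, and the Cauchy–Schwarz inequality gives

$$\delta=2\tau\sum_i\gamma_i\|a_i\|^2-\tau^2\Big\|\sum_ia_i\Big\|^2\ge\tau\Big(2-\tau\sum_i\frac1{\gamma_i}\Big)\sum_i\gamma_i\|a_i\|^2.$$

(iii): The resolvent is defined everywhere by Fact 2.1(iv). Here $y_i=x^+-\gamma_ia_i$ and $\delta=\tau^2\|\sum_ia_i\|^2+2\tau\sum_i\gamma_i\|a_i\|^2$.

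In each case $\delta\ge c_1\sum_i\|a_i\|^2$. Each $y_i-x$ is a fixed linear combination of $a_1,\dots,a_m$, so $\varepsilon\le c_2\sum_i\|a_i\|^2$. The constants $c_1,c_2>0$ depend only on the parameters, and hence (6) holds for small $\kappa$. $\square$

### 3.2 Asymptotic behavior

For a dissipative sequence, put $t_n=\sum_{j<n}\tau_j$, and let $x(\cdot)$ be the piecewise affine function with $x(t_n)=x_n$. The next estimate is the main tool. When all the weights $\omega_i$ equal 1, it bounds the distance between two sequences, uniformly in time, by the total dissipation of the first sequence alone.

**Proposition 3.4** *Let $\omega_1,\dots,\omega_m>0$ and $\sigma\ge0$, and suppose that $A_i$ is $\sigma$-angle-bounded whenever $\omega_i\ne1$. Set $\theta=\sigma\max_i(1/\omega_i-1)_+$. Let $(x_n)$ be dissipative for $(A_i)$ and let $(x'_k)$ be dissipative for $(\omega_iA_i)$, both with constant $\kappa$. Mark the data of the second sequence with primes, and suppose that $x_0'=x_0$ and $p'_0=0$. Then, for all $z\in Z$ and $k\in\mathbb N$,*

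$$\|x(t'_k)-x'_k\|^2\le M\Big(\|x_0-z\|^2+p_0-\lim_n\|x_n-z\|^2\Big)+\theta\|x_0-z\|^2, \tag{10}$$

*where $M$ depends only on $m$, $\kappa$, $\sigma$, and $(\omega_i)$.*

*Proof.* On $]t_n,t_{n+1}[$, set $a_i(t)=a_{i,n}$, $y_i(t)=y_{i,n}$, and $\varepsilon(t)=\varepsilon_n$. Do the same for the primed sequence on its own grid. Then

$$\dot x=-\sum_ia_i,\qquad\sum_i\|a_i\|\le\sqrt{m\varepsilon},\qquad\|x-y_i\|\le2\sqrt{m\varepsilon}/\kappa,$$

and likewise with primes. Put $c=2m/\kappa$. For each $i$, write $x-x'=(y_i-y_i')+(x-y_i)-(x'-y'_i)$. Off the two grids we obtain

$$\begin{aligned}\frac{d}{dt}\|x-x'\|^2&=-2\sum_i\langle a_i-a_i'\mid x-x'\rangle\\&\le-2\sum_i\langle a_i-a'_i\mid y_i-y'_i\rangle-2\sum_i\langle a'_i\mid x'-y'_i\rangle+2c\,\varepsilon+4c\sqrt{\varepsilon\varepsilon'}.\end{aligned} \tag{11}$$

The mean value of $x'$ on $[t'_j,t'_{j+1}]$ is $(x'_j+x'_{j+1})/2$. Thus (6) and $p'_0=0$ give

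$$\int_0^{t'_k}2\sum_i\langle a'_i\mid x'-y'_i\rangle=\sum_{j<k}\delta'_j\ge\kappa\int_0^{t'_k}\varepsilon'.$$

Since $4c\sqrt{\varepsilon\varepsilon'}\le\kappa\varepsilon'+4c^2\varepsilon/\kappa$, the terms in $\varepsilon'$ cancel when (11) is integrated:

$$\|x(t'_k)-x'_k\|^2\le\Big(2c+\frac{4c^2}{\kappa}\Big)\int_0^{\infty}\varepsilon-2\sum_i\int_0^{t'_k}\langle a_i-a'_i\mid y_i-y'_i\rangle. \tag{12}$$

Now write $a'_i=\omega_ib_i$, where $b_i\in A_iy'_i$. If $\omega_i=1$, then $-\langle a_i-a'_i\mid y_i-y_i'\rangle\le0$. Otherwise we use monotonicity, and then (3) with $w=0$. If $\omega_i>1$, this gives

$$-\langle a_i-a'_i\mid y_i-y'_i\rangle\le(\omega_i-1)\langle b_i\mid y_i-y'_i\rangle\le\sigma(\omega_i-1)\langle a_i\mid y_i-z\rangle.$$

If $\omega_i<1$, it gives

$$-\langle a_i-a'_i\mid y_i-y'_i\rangle\le(1-\omega_i)\langle a_i\mid y'_i-y_i\rangle\le\sigma(1-\omega_i)\langle b_i\mid y'_i-z\rangle\le\theta\langle a'_i\mid y'_i-z\rangle.$$

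Insert these bounds in (12). By (9), the unprimed terms contribute at most the first term on the right of (10). By (9) for the primed sequence, the primed terms contribute at most $\theta\|x_0-z\|^2$. $\square$

**Theorem 3.5** *Let $A_1,\dots,A_m$ be maximal monotone operators with a common zero. Then the following are equivalent.*

- (i) *Some dissipative method for $(A_i)$ has* (S).
- (ii) *Every dissipative sequence for $(A_i)$ converges strongly.*

*In this case we say that the family $(A_i)$ has* (S). *Furthermore, let $\omega_1,\dots,\omega_m>0$, and suppose that $A_i$ is angle-bounded whenever $\omega_i\neq1$. Then $(A_i)$ has* (S) *if and only if $(\omega_iA_i)$ has* (S).

*Proof.* We first prove the following claim, in the notation of Proposition 3.4: if $\theta<1$ and some dissipative method for $(\omega_iA_i)$ has (S), then (ii) holds.

Let $(x_n)$ be dissipative for $(A_i)$, let $z\in Z$ be its weak limit, and set $r=\lim\|x_n-z\|$. After decreasing $\kappa$, we may use the same constant for this sequence and for the method. Fix $N$ and start the method at $x_N$. This produces a sequence $(x'_k)$ with a strong limit $z'$.

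Apply Proposition 3.4 to $(x_{N+n})_{n\in\mathbb N}$ and $(x_k')$. Since $t'_k\to+\infty$ and $x_{n+1}-x_n\to0$, we have $x(t'_k)\rightharpoonup z$ and $\|x(t'_k)-z\|\to r$. Therefore $\|x(t'_k)-x'_k\|^2\to r^2+\|z-z'\|^2$, and (10) yields

$$r^2\le M\big(\|x_N-z\|^2+p_N-r^2\big)+\theta\|x_N-z\|^2.$$

The constant $M$ does not depend on $N$. Letting $N\to+\infty$ gives $r^2\le\theta r^2$. Hence $r=0$, and the claim is proved.

With all $\omega_i=1$, the claim is (i)$\Rightarrow$(ii). The converse holds because dissipative methods exist by Proposition 3.3.

For the last assertion, let $\sigma$ be a common angle bound. Choose an integer $l\ge1$ such that $\sigma(\omega_i^{\pm1/l}-1)<1$ for all $i$ and both signs. The claim then applies in both directions to any two consecutive families among $(\omega_i^{j/l}A_i)$, $0\le j\le l$. $\square$

**Corollary 3.6** *Let $A_1,\dots,A_m$ be maximal monotone operators with a common zero.*

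- (i) *The operators in Proposition 3.3, for all admissible parameters, either all have* (S) *or all lack it. For every $\gamma>0$, the family $(\gamma A_i)$ has* (S) *if and only if $(A_i)$ has.*
- (ii) *If at most one $A_i$ fails to be angle-bounded, then property* (S) *for $J_{\gamma_mA_m}\cdots J_{\gamma_1A_1}$ is independent of $\gamma_1,\dots,\gamma_m>0$.*
- (iii) *If every $A_i$ is $\gamma$-cocoercive and $0<m\tau<2\gamma$, then $(A_i)$ has* (S) *if and only if $\mathrm{Id}-\tau\sum_iA_i$ has.*
- (iv) *If the map $A\mapsto-A(-\,\cdot)$ permutes the family, then $(A_i)$ has* (S).

*Proof.* (i): The first statement follows from Theorem 3.5. For the second, $J_{\gamma A_m}\cdots J_{\gamma A_1}$ defines a dissipative method for both families.

(ii): By (i), we may rescale so that the exceptional operator has $\gamma_i=1$. Now apply the last assertion of Theorem 3.5.

(iii): By Fact 2.1, $A_i={}^\gamma C_i$ for maximal monotone operators $C_i$ with a common zero. The resolvent of $\sum_i{}^1\!A_i=\sum_i{}^{1+\gamma}C_i$ defines a dissipative method for both $(A_i)$ and $(C_i)$. The operator $\mathrm{Id}-\tau\sum_iA_i$ defines one for $(C_i)$.

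(iv): The operator $\frac1m\sum_iJ_{A_i}$ is odd and firmly nonexpansive, so Fact 2.3 applies. $\square$

**Remark 3.7** We relate Theorem 3.5 to earlier work and indicate its scope.

- (i) The idea of restarting one process from a late point of another comes from the theory of almost-orbits [15, 19]; see [20, section 8]. Passty [19] compared a contraction semigroup with its backward discretization under square-summable steps. Güler [10] compared the proximal point algorithm for one convex function with the steepest descent flow, and independence of the step size in that case should be credited to him.
- (ii) Differentiating the distance between two approximate solutions is classical [6, 16]. What permits nonvanishing steps over an infinite horizon here is the cancellation of $\varepsilon'$ in (12).
- (iii) Corollary 3.6(iv) extends the consistent case of [3, Remark 3.4(ii)], where each operator is required to be odd.
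- (iv) The method need not be stationary. Choosing at each step one of finitely many operators from Proposition 3.3, for instance a new order, is again a dissipative method.
- (v) The equivalences concern convergence from *every* starting point. We make no claim about two methods started at one given point. The Douglas–Rachford algorithm, which can also fail to converge strongly [8], is not among the methods covered.

### 3.3 Applications

From here to the end of section 3, the operators need not have a common zero.

#### 3.3.1 Two resolvents

**Theorem 3.8** *Let $A$ and $B$ be maximal monotone, let $\gamma>0$, and suppose that (1) has a solution. Then the following operators either all have* (S) *or all lack it.*

- (i) *$J_{\gamma A}J_{\gamma B}$ and $J_{\gamma B}J_{\gamma A}$.*
- (ii) *$J_{\rho\gamma A}\big((1-\rho)\mathrm{Id}+\rho J_{\gamma B}\big)$, for $\rho\in\,]0,2[$.*
- (iii) *$(1-\lambda)J_{\lambda\gamma A}+\lambda J_{(1-\lambda)\gamma B}$, for $\lambda\in\,]0,1[$.*
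- (iv) *The resolvent of $\tau(A+{}^\gamma\! B)$, for $\tau>0$.*

*Proof.* Let $\bar x$ solve (1), and set $\bar y=J_{\gamma B}\bar x$ and $u=(\bar y-\bar x)/\gamma$. Then $u\in A\bar x$ and $-u\in B\bar y$; this $u$ is the dual solution of [3, Proposition 3.2]. The operators $\widehat A=A(\bar x+\cdot)-u$ and $\widehat B=B(\bar y+\cdot)+u$ have the common zero $0$.

Replacing $T$ by $T(c+\cdot)-c$ does not affect (S). By (4), this substitution turns the listed operators into the following ones.

(i): With $c=\bar x$ and $c=\bar y$, respectively, we get $J_{\gamma\widehat A}J_{\gamma\widehat B}$ and $J_{\gamma\widehat B}J_{\gamma\widehat A}$.

(ii): With $c=\bar x$, we get $(\mathrm{Id}-\rho\gamma\;{}^{\rho\gamma}\!\widehat A)(\mathrm{Id}-\rho\gamma\;{}^{\gamma}\!\widehat B)$.

(iii): With $c=\bar x+\lambda\gamma u=\bar y-(1-\lambda)\gamma u$, we get $\mathrm{Id}-\lambda(1-\lambda)\gamma\,\big({}^{\lambda\gamma}\!\widehat A+{}^{(1-\lambda)\gamma}\!\widehat B\big)$.

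(iv): With $c=\bar x$, we get the resolvent of $\tau(\widehat A+{}^\gamma\!\widehat B)$.

All of these appear in Proposition 3.3 for the family $(\widehat A,\widehat B)$, so Corollary 3.6(i) applies. $\square$

The operators in (ii) are those of [3, Fact 2.3]. The relation between the fixed points of (i) and (iii) is due to Wang and Bauschke [22].

A special case concerns a nonexpansive operator $T\colon\mathcal H\to\mathcal H$ with a fixed point. Take $A=0$, $\gamma=1$, and $J_B=(\mathrm{Id}+T)/2$ in (ii). Then property (S) for the Krasnosel'skiĭ–Mann operator $(1-\lambda)\mathrm{Id}+\lambda T$ is independent of $\lambda\in\,]0,1[$. That this iteration can fail to converge strongly goes back to Genel and Lindenstrauss [9].

#### 3.3.2 Cycles

A *cycle* of $(A_i)_{1\le i\le m}$ is a tuple $(\bar x_i)$ such that $\bar x_i=J_{A_i}\bar x_{i-1}$, with indices taken modulo $m$. For $\lambda\in\,]0,1[$, define $\mathbf T_\lambda$ on $\mathcal H^m$ by

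$$(\mathbf T_\lambda\mathbf x)_i=J_{\lambda A_i}\big((1-\lambda)x_i+\lambda x_{i-1}\big). \tag{13}$$

The parallel method of [3, sections 3.3.2 and 3.3.3] iterates $\mathbf T_{1/2}$.

**Theorem 3.9** *Suppose that the maximal monotone operators $A_1,\dots,A_m$ admit a cycle, and let $\lambda\in\,]0,1[$. Then $\mathbf T_\lambda$ has* (S) *if and only if $J_{A_m}\cdots J_{A_1}$ has* (S).

*Proof.* Let $(\bar x_i)$ be a cycle, and apply Lemma 2.4 to $\bar x_{i-1}-\bar x_i\in A_i\bar x_i$. By (4), translation by the cycle turns both operators into the corresponding operators for $(\widehat A_i)$. We may therefore assume that $0\in A_i0$ for every $i$.

Let $(x_{i,n})_i=\mathbf T_\lambda^n\mathbf x$, and set

$$x_n=\frac1m\sum_ix_{i,n},\qquad p_n=\frac1m\sum_i\|x_{i,n}-x_n\|^2,\qquad y_{i,n}=x_{i,n+1},\qquad\tau=\frac\lambda m.$$

By (13), there are $a_{i,n}\in A_iy_{i,n}$ such that

$$y_{i,n}+\lambda a_{i,n}=(1-\lambda)x_{i,n}+\lambda x_{i-1,n}. \tag{14}$$

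Averaging (14) over $i$ gives $x_n-x_{n+1}=\tau\sum_ia_{i,n}$. Averaging the squared norms of both sides gives

$$\|x_{n+1}\|^2+p_{n+1}=\|x_n\|^2+p_n-\tau q_n-2\tau\sum_i\langle a_{i,n}\mid y_{i,n}\rangle, \tag{15}$$

where $q_n=\sum_i\big(\lambda\|a_{i,n}\|^2+(1-\lambda)\|x_{i,n}-x_{i-1,n}\|^2\big)$. The inner products are nonnegative, so $\sum_nq_n<+\infty$. Comparing (15) with (8) for $z=0$, we find $\delta_n=\tau q_n+p_{n+1}-p_n$.

Next, $\|x_{i,n}-x_n\|\le\sum_j\|x_{j,n}-x_{j-1,n}\|$. Together with (14), this bounds $p_n$ and $\varepsilon_n$ by a multiple of $q_n$ that depends only on $m$ and $\lambda$. Thus $p_n\to0$ and $(x_n)$ is dissipative. The starting points $\mathbf x=(x,\dots,x)$ yield a dissipative method.

Because $p_n\to0$, the sequence $(\mathbf T_\lambda^n\mathbf x)$ converges strongly exactly when $(x_n)$ does. By Theorem 3.5, $\mathbf T_\lambda$ has (S) if and only if the family $(A_i)$ has. Proposition 3.3(i) completes the proof. $\square$

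## 4 The comparison of proximity operators

For subdifferentials, the operators themselves can be changed without affecting (S). Let $\mathcal F$ be the class of functions in $\Gamma_0(\mathcal H)$ whose minimum is attained and equal to $0$. We say that $\phi\in\mathcal F$ has (S) if $\operatorname{prox}_\phi$ has (S).

### 4.1 A criterion for strong convergence

**Definition 4.1** *Let $\phi\in\mathcal F$. A sequence $(x_n)$ is a* $\phi$-chain *if there are numbers $\lambda_n\ge1$ such that $\sum_n\lambda_n\phi(x_n)<+\infty$ and, for every $n$,*

$$(\forall z\in\mathcal H)\quad\|x_{n+1}-z\|^2\le\|x_n-z\|^2+\lambda_n\phi(z). \tag{16}$$

**Theorem 4.2** *Let $\phi\in\mathcal F$ and set $K_n=\{x\in\mathcal H\mid\phi(x)\le2^{-n}\}$. Then the following are equivalent.*

- (i) *$\phi$ has* (S).
- (ii) *Every $\phi$-chain converges strongly.*
- (iii) *For every $x\in\mathcal H$, the sequence $(P_{K_n}\cdots P_{K_0}x)_{n\in\mathbb N}$ converges strongly.*

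*Proof.* (i)$\Rightarrow$(ii): Let $(x_n)$ be a chain, fix $N$, and put $k_n=\lceil\lambda_n\rceil\le2\lambda_n$. Set $z_N=x_N$ and $z_{n+1}=\operatorname{prox}_\phi^{k_n}z_n$ for $n\ge N$. Since $\phi$ decreases along proximal steps, (5) gives

$$\|z_{n+1}-x_n\|^2\le\|z_n-x_n\|^2+2k_n\big(\phi(x_n)-\phi(z_{n+1})\big).$$

Combining this with (16) for $z=z_{n+1}$, we obtain

$$\|x_{n+1}-z_{n+1}\|^2\le\|x_n-z_n\|^2+4\lambda_n\phi(x_n).$$

Thus $\sup_{n\ge N}\|x_n-z_n\|^2\le4\sum_{n\ge N}\lambda_n\phi(x_n)$. The sequence $(z_n)$ converges strongly, and the bound tends to $0$ as $N\to+\infty$. Hence $(x_n)$ is a Cauchy sequence.

(ii)$\Rightarrow$(i): Summing (5) with $z$ a minimizer gives $\sum_{n\ge1}\phi(\operatorname{prox}_\phi^nx)<+\infty$. By (5) again, $(\operatorname{prox}^n_\phi x)_{n\ge1}$ is a chain with $\lambda_n=2$.

(ii)$\Rightarrow$(iii): Set $x_n=P_{K_n}\cdots P_{K_0}x$. The constraint $\phi\le2^{-n-1}$ is strictly feasible. By the Lagrange multiplier theorem [13, section 8.3], there is $\mu_n\ge0$ such that $x_{n+1}$ minimizes $\frac12\|\cdot-x_n\|^2+\mu_n\phi$ over $\operatorname{dom}\phi$ and $\mu_n\phi(x_{n+1})=2^{-n-1}\mu_n$. Strong convexity then gives

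$$(\forall z\in\operatorname{dom}\phi)\quad\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\mu_n\phi(z)-2^{-n}\mu_n.$$

Taking $z$ to be a minimizer shows that $\sum_n2^{-n}\mu_n<+\infty$. Since $\phi(x_n)\le2^{-n}$, the sequence is a chain with $\lambda_n=1+2\mu_n$.

(iii)$\Rightarrow$(ii): Let $(x_n)$ be a chain and set $\ell_n=\phi(x_n)+2^{-n}/\lambda_n>0$, so that $\sum_n\lambda_n\ell_n<+\infty$. Fix $N$ with $\ell_N\le1$, and set $z_k=P_{K_k}\cdots P_{K_0}x_N$. For $n\ge N$, let $k(n)$ be the largest $k\in\mathbb N$ such that $2^{-k}\ge\min_{N\le j\le n}\ell_j$. Then $k(\cdot)$ is nondecreasing, $z_{k(N)}=x_N$, and $\phi(z_{k(n)})\le2^{-k(n)}\le2\ell_n$.

If $k(n+1)>k(n)$, then $x_{n+1}\in K_k$ for every $k\le k(n+1)$. In all cases, therefore,

$$\|x_{n+1}-z_{k(n+1)}\|^2\le\|x_{n+1}-z_{k(n)}\|^2\le\|x_n-z_{k(n)}\|^2+2\lambda_n\ell_n.$$

As in the first part of the proof, $(x_n)$ is a Cauchy sequence. $\square$

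**Corollary 4.3** *Let $\phi,\psi\in\mathcal F$. Suppose that, for every bounded set $D$, there is $L\ge1$ such that $\phi\le L\psi$ and $\psi\le L\phi$ on $D$. Then $\phi$ has* (S) *if and only if $\psi$ has* (S).

*Proof.* If one $L$ works on all of $\mathcal H$, replacing $\lambda_n$ by $L\lambda_n$ shows that $\phi$ and $\psi$ have the same chains. Theorem 4.2 then applies.

In general, the two functions have the same minimizers. Let $D$ be a closed ball centered at one of them. Then $\operatorname{prox}_\phi$ maps $D$ into $D$ and agrees there with $\operatorname{prox}_{\phi+\iota_D}$, whose range lies in $D$. So $\phi$ has (S) if and only if $\phi+\iota_D$ has (S) for every such $D$, and likewise for $\psi$. Now apply the first case. $\square$

### 4.2 Applications

We begin with alternating minimization. Let $f,g\in\Gamma_0(\mathcal H)$, and suppose that $f+{}^\gamma g$ attains its minimum $\varphi$. By Theorem 3.8(i)&(iv),

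$$\operatorname{prox}_{\gamma f}\operatorname{prox}_{\gamma g}\ \text{ has (S)}\quad\Longleftrightarrow\quad f+{}^\gamma g-\varphi\ \text{ has (S)}.$$

Consequently, whether the weak convergence in [3, Theorem 4.6(iv)] is strong from every starting point depends only on the size of $f+{}^\gamma g-\varphi$, up to constant factors on bounded sets.

For projection methods we obtain the following.

**Corollary 4.4** *Let $C_1,\dots,C_m$ be closed convex sets with nonempty intersection, and set $\varrho=\max_id_{C_i}$. Let $\rho_i\in\,]0,2[$, and let $\omega_i>0$ satisfy $\sum_i\omega_i=1$. Then the following are equivalent.*

- (i) *The composition of the operators $\mathrm{Id}+\rho_i(P_{C_i}-\mathrm{Id})$, in a given order, has* (S).
- (ii) *$\sum_i\omega_iP_{C_i}$ has* (S).
- (iii) *$\varrho^2$ has* (S).

*These conditions hold if there is $L$ such that $\varrho(-x)\le L\varrho(x)$ for all $x$. When they hold, every sequence $x_{n+1}=P_{C_{i(n)}}x_n$ with $\sum_n\varrho^2(x_n)<+\infty$ converges strongly.*

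*Proof.* We have ${}^\gamma\!N_{C_i}=(\mathrm{Id}-P_{C_i})/\gamma$. Hence the operators in (i) and (ii), and the proximity operator of $\frac12\sum_id_{C_i}^2$, all appear in Proposition 3.3 for the family $(N_{C_i})$, with $\tau=1$. Since $\varrho^2\le\sum_id_{C_i}^2\le m\varrho^2$, the equivalence follows from Corollaries 3.6(i) and 4.3.

If $\varrho(-\,\cdot)\le L\varrho$, then $\varrho^2$ is comparable to the even function $\varrho^2+\varrho^2(-\,\cdot)\in\mathcal F$, which has (S) by Fact 2.3.

Finally, for every nonempty closed convex set $C$,

$$\|P_Cx-z\|^2\le\|x-z\|^2-d_C^2(x)+2d_C(x)d_C(z)\le\|x-z\|^2+d^2_C(z).$$

So the sequence in the last assertion is a $\varrho^2$-chain with $\lambda_n=1$. $\square$

Because $\sum_n\|x_{n+1}-x_n\|^2<+\infty$, the summability condition holds if a most distant set is chosen at each step. It also holds if every index occurs in every window of some fixed length. For subspaces, this recovers Sakai's theorem on quasi-periodic products [21]. A related weakening of evenness for the steepest descent flow is due to Okochi [17].

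Our second application is the failure of strong convergence. By Theorem 4.2 it is enough to exhibit one nonconvergent chain, and no orbit has to be computed. We use Hundal's curve of quarter circles [11].

Let $(e_k)_{k\ge1}$ be the standard basis of $\ell^2$. For $k\ge1$ and $k^3\le j<(k+1)^3$, set

$$\theta_j=\frac{\pi}{2\big((k+1)^3-k^3\big)},\qquad c_j=\cos\big((j-k^3)\theta_j\big)e_k+\sin\big((j-k^3)\theta_j\big)e_{k+1}.$$

The angle between $c_j$ and $c_{j+1}$ is $\theta_j$, and $(\theta_j)$ is nonincreasing and square summable. Write $c_{j+1}=(\cos s)e_k+(\sin s)e_{k+1}$ with $s\in\,]0,\pi/2]$, and set $v_j=(\sin s)e_k-(\cos s)e_{k+1}$. Then

$$c_j=(\cos\theta_j)c_{j+1}+(\sin\theta_j)v_j,\qquad\langle v_j\mid c_{j+1}\rangle=0,\qquad\langle v_j\mid c_l\rangle\le0\ \text{ for } l>j. \tag{17}$$

Define

$$h(x)=\frac12\sum_{j\ge1}2^{-j}\langle v_j\mid x\rangle_+^2,\qquad r_j=\prod_{l<j}\cos\theta_l,\qquad x_j=r_jc_j. \tag{18}$$

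**Lemma 4.5** *The sequence $(x_j)_{j\ge1}$ is an $h$-chain with $\lambda_j=2^{j+1}$, and it does not converge strongly.*

*Proof.* Put $\eta_j=r_j\sin\theta_j$. By (17), $x_j=x_{j+1}+\eta_jv_j$ with $v_j\perp x_{j+1}$. Hence

$$\|x_{j+1}-z\|^2-\|x_j-z\|^2=2\eta_j\langle v_j\mid z\rangle-\eta_j^2\le\langle v_j\mid z\rangle_+^2\le2^{j+1}h(z).$$

For $l<j$ we have $\langle v_l\mid c_j\rangle\le0$. For $l\ge j$ we have $\langle v_l\mid c_j\rangle\le\|c_j-c_{l+1}\|\le(l+1-j)\theta_j$. Therefore

$$2^{j+1}h(x_j)\le\theta_j^2\sum_{i\ge1}i^22^{1-i}=12\,\theta_j^2,$$

which is summable. Finally, $x_{k^3}=r_{k^3}e_k$, and $\inf_jr_j>0$ because $\sum_j\theta_j^2<+\infty$. $\square$

**Corollary 4.6 (Hundal)** *In $\ell^2\times\mathbb R$, there are a closed hyperplane $C$ and a closed convex cone $D$, both containing $0$, such that $P_CP_D$ does not have* (S).

*Proof.* The function $\sqrt h$ is sublinear and 1-Lipschitz. Set $C=\ell^2\times\{0\}$, $D=\{(x,t)\mid\sqrt{h(x)}\le t\}$, and $\varrho=\max\{d_C,d_D\}$. Then

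$$\varrho^2(x,0)\le h(x)\qquad\text{and}\qquad\sqrt{h(x)}\le|t|+\sqrt2\,d_D(x,t)\le\sqrt6\,\varrho(x,t).$$

By Lemma 4.5, $((x_j,0))_{j\ge1}$ is a $\varrho^2$-chain with $\lambda_j=6\cdot2^{j+1}$, and it does not converge strongly. Apply Theorem 4.2 and Corollary 4.4. $\square$

**Remark 4.7** Other simplifications of Hundal's construction appear in [5, 12, 14]. Counterexamples for barycentric projections and for the proximal point algorithm were derived from his particular sets in [4]. Corollary 4.4 shows that *every* consistent counterexample for alternating projections is, without modification of the sets, also one for relaxed and barycentric projections.

## 5 The ratio of the step sizes

Angle-boundedness cannot be omitted from Corollary 3.6(ii), nor can it be replaced by cocoercivity.

**Theorem 5.1** *Let $\Lambda\subset\,]0,+\infty[$ be nonempty and at most countable. There are cocoercive operators $A$ and $B$ on a separable Hilbert space, each having $0$ as its only zero, such that, for all $\alpha,\beta>0$,*

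$$J_{\alpha A}J_{\beta B}\ \text{ has (S)}\quad\Longleftrightarrow\quad\alpha/\beta\notin\Lambda.$$

*Proof.* We first treat $\Lambda=\{1\}$. Let $h$ be as in (18). Set $\nu_k=2^{-2k^3/3}$, and let $\Omega$ be the diagonal operator on $\ell^2$ with $\Omega e_k=\nu_ke_k$. On $\mathcal H=\ell^2\times\ell^2$, define

$$\phi(x,x')=h(x)+\tfrac12\|\Omega x\|^2+\tfrac12\langle\Omega x'\mid x'\rangle,\qquad W(x,x')=(-\Omega x',\Omega x),$$

and set $A=\nabla\phi+W$ and $B=\nabla\phi-W$.

The gradient $\nabla h$ is a convex combination of projectors onto rays, so it is firmly nonexpansive. Take two points of $\mathcal H$ with difference $(d,d')$. Let $g$ be the corresponding difference of the values of $\nabla h$, and put $Q=\|g\|^2+\|\Omega d\|^2+\|\Omega d'\|^2$. The difference of the values of $A$ or $B$ is

$$(g+\Omega^2d\mp\Omega d',\ \Omega d'\pm\Omega d).$$

Since $0\le\Omega\le\mathrm{Id}$, its inner product with $(d,d')$ is at least $Q$, and its squared norm is at most $5Q$. Thus $A$ and $B$ are $\frac15$-cocoercive and vanish only at $0$.

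By Corollary 3.6(i), we may assume that $\alpha+\beta=1$. Put $s=\alpha-\beta$ and $\tau=1/10$. By Corollary 3.6(iii), $J_{\alpha A}J_{\beta B}$ has (S) if and only if

$$T=\mathrm{Id}-\tau(\alpha A+\beta B)=\mathrm{Id}-\tau(\nabla\phi+sW)$$

has (S). The operator $T$ is nonexpansive and $T0=0$. Its orbits are dissipative for the auxiliary family in the proof of Corollary 3.6(iii), so they converge weakly to $0$ by Proposition 3.2.

*The case $s=0$.* By Corollary 3.6(iii) with $m=1$, the operator $T$ has (S) if and only if $\phi$ has. For the sequence in (18),

$$\sum_j2^j\|\Omega x_j\|^2\le\sum_k2^{(k+1)^3}\nu_k^2<+\infty.$$

Since $\phi(z,z')\ge h(z)$, Lemma 4.5 shows that $((x_j,0))_{j\ge1}$ is a $\phi$-chain that does not converge strongly. By Theorem 4.2, (S) fails.

*The case $s\ne0$.* For $w=(x,x')$, let $w_k=(\xi_k,\xi'_k)\in\mathbb R^2$ collect the $k$th coordinates of $x$ and $x'$. Then

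$$(Tw)_k=(\mathrm{Id}-\tau\nu_kL)w_k-\tau\big(\nu_k^2\xi_k+\langle\nabla h(x)\mid e_k\rangle,\ 0\big),\qquad L=\begin{pmatrix}0&-s\\s&1\end{pmatrix}. \tag{19}$$

The matrix $L$ has trace $1$ and determinant $s^2>0$, so its eigenvalues have positive real parts. Equip $\mathbb R^2$ with the Euclidean norm given by $|u|^2=\int_0^\infty\|e^{-tL}u\|^2dt$. In the associated inner product, the product of $Lu$ and $u$ equals $\frac12\|u\|^2$. Hence there is $\mu>0$ such that $|u-tLu|\le(1-\mu t)|u|$ for all $u$ and all small $t>0$.

For $k\ge2$, only the indices $j$ with $(k-1)^3\le j<(k+1)^3$ contribute to the $k$th coordinate of $\nabla h$. Thus

$$|\langle\nabla h(x)\mid e_k\rangle|\le2^{1-(k-1)^3}\big(|\xi_{k-1}|+|\xi_k|+|\xi_{k+1}|\big).$$

Both $2^{-(k-1)^3}$ and $\nu_k^2$ are $o(\nu_k)$. Put $\zeta_k=\mu\tau\nu_k$. By (19), there is $k_0\ge2$ such that, for all $k\ge k_0$ and all $w$, we have $\zeta_k\le1$ and

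$$|(Tw)_k|\le(1-\zeta_k)|w_k|+\frac{\zeta_k}4\big(|w_{k-1}|+|w_k|+|w_{k+1}|\big). \tag{20}$$

Now let $w$ have finite support. Its orbit is bounded. We can therefore choose $c$ such that

$$|(T^nw)_k|\le c\,2^{-k} \tag{21}$$

holds whenever $n=0$ or $k<k_0$. Since $2+1+\frac12\le4$, inequality (20) and induction on $n$ extend (21) to all $n$ and $k$. The orbit is thus relatively compact, and it converges strongly to $0$. The points of finite support are dense and $T$ is nonexpansive, so $T^nw\to0$ for every $w\in\mathcal H$.

*General $\Lambda$.* Take the Hilbert direct sum of copies of $\mathcal H$ indexed by $q\in\Lambda$, with the operators $A/(1+q)$ and $qB/(1+q)$ on the copy $q$. The two resulting operators are $\frac15$-cocoercive and vanish only at $0$, and their resolvents act copy by copy.

On the copy $q$, property (S) fails exactly when $\alpha=q\beta$. It therefore fails on the sum if $\alpha/\beta\in\Lambda$. Otherwise, the orbit of every point supported on finitely many copies tends strongly to $0$. Density and nonexpansiveness extend this to all points. $\square$

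For example, there is a pair of cocoercive operators whose alternating resolvent iteration converges strongly from every starting point exactly when the ratio of the two step sizes is irrational.
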